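# A Short Proof of Asymptotic Optimality for Functional Quantile Model Averaging

Claude

*Autonomous unpublished manuscript*

*Abstract:* Model averaging protects a conditional quantile forecast against a poor choice of the number of functional principal components. Xu, Zhang, Chiou and Sun (2023) showed that $K$-fold cross-validation weights asymptotically minimize the excess final prediction error, with an explicit rate that allows the number of candidate models to diverge. This paper gives an elementary proof of their theorem, with the same conditions and rate. We integrate the gradient of the loss along segments of the weight simplex and apply Hölder's inequality. This leaves a single moment of a bounded sample mean, which is estimated by counting. No covering numbers, chaining, symmetrization, contraction principle or exponential inequalities are needed. Their consistency theorem for the averaged estimators follows from the same argument.

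*Keywords:* Asymptotic optimality, Cross-validation, Functional quantile regression, Morrey's inequality.

## 1. Introduction

Tail risk measures such as Value-at-Risk are conditional quantiles, and the information used to forecast them often takes the form of a curve, such as a day of hourly returns. Functional linear quantile regression (FLQR) reduces the curve to finitely many principal component scores. Xu et al. (2023) average the forecasts obtained from different numbers of scores, with weights chosen by cross-validation. Their main theorem states that these weights are asymptotically as good as the best infeasible weights.

This paper asks how little is needed to prove that theorem. Its conditions directly control the errors from fitting the candidate models and from deleting a fold. The remaining difficulty is that the weights depend on the data. With $q$ candidate models and $n$ observations, the empirical loss has to be compared with its expectation over the whole weight simplex, to accuracy $(q/n)^{1/2}$. A direct union bound over one grid loses a logarithmic factor, and existing arguments that avoid this loss rely on empirical process theory.

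We use an integral in place of the grid. The oscillation of a function on the simplex is at most eight times the $L_{2q}$ norm of its gradient. The $2q$th power of this norm is an integral, so it commutes with expectation. We therefore only need the $2q$th moment of the gradient at a *fixed* weight vector. There the gradient is an ordinary sample mean, whose $L_{2q}$ norm is of order at most $(q/n)^{1/2}$.

The result compares with the closest earlier work as follows.

1. Xu et al. (2023) import a covering number bound, a symmetrization inequality and a chaining inequality, and split the criterion into four terms. We use one lemma, proved from first principles, and the Lipschitz property of the loss.

2. The other available route is Rademacher complexity, used for model averaging by Wan et al. (2025). In its standard form it requires a second sample and random signs, the contraction theorem, and a bound on a maximum over the vertices. Our proof has no auxiliary sample and compares no two random processes. Its only use of independence is that a product containing an independent centered factor has mean zero.

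3. The same lemma gives a short proof of the second theorem of Xu et al. (2023), on consistency when a candidate model is correct.

Section 2 reviews related work and identifies the ideas we borrow. Sections 3 and 4 describe the model and the procedure. Section 5 states the results, and Section 6 concludes. The Supplementary Material below contains the conditions and complete proofs.

## 2. Literature Review

Two lines of work are relevant: optimality theory for quantile model averaging, and methods for bounding suprema of random functions.

### 2.1. Quantile model averaging

Estimation in the FLQR model was studied by Cardot et al. (2005) and Kato (2012). Lu and Su (2015) proved that jackknife weights for quantile regression are asymptotically optimal for the final prediction error, and Zhang et al. (2018) treated averaging of functional mean regressions. Xu et al. (2023) subtracted the irreducible part of the prediction error and obtained the stronger form of optimality considered here. For vector covariates, Gu et al. (2025) established this form of optimality under asymmetric linear and quadratic losses. Wan et al. (2025) did so under Lipschitz losses in high dimensions.

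### 2.2. Uniform deviation bounds

The uniform bound of Xu et al. (2023) rests on Ghosal and van der Vaart (2017, Proposition C.1) and van de Geer (2000, Lemma 3.2 and Corollary 3.4). The Rademacher method is developed in Ledoux and Talagrand (1991) and Bartlett and Mendelson (2002). It can replace $q$ by $\log(2q)$ in the deviation bound. The theorem considered here does not need that refinement, and our argument does not give it.

The ingredients of our proof are classical. The deterministic step is the usual proof of Morrey's inequality (see Brezis 2011, Theorem 9.12), carried out on a simplex. Sobolev inequalities are an established way to bound suprema of statistical random fields in fixed dimension; see, for example, Yoshida (2011). The volume of a shrunken simplex also drives the analysis of universal portfolios by Blum and Kalai (1999). The moment count is the familiar one behind Khintchine-type inequalities. Our contribution is to combine these ideas at the exponent $2q$, where the constants do not depend on the dimension and the required rate comes out directly.

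## 3. Model and Estimation

### 3.1. Model Set-up

We work in the setting of Xu et al. (2023). Fix $\tau\in(0,1)$. Subject $i$ has a scalar response $Y_i$ and a random curve $X_i$ on a compact interval $\mathcal T$, with mean function $\mu$. The FLQR model is

$$Y_i=Q_\tau(X_i)+\varepsilon_i,\qquad Q_\tau(X_i)=a+\int_{\mathcal T}b(t)\{X_i(t)-\mu(t)\}\,dt,$$

where the conditional distribution function of $\varepsilon_i$ satisfies $F(0|X_i)=\tau$.

The curve is seen only through a record $\mathcal O_i$ of noisy measurements, which is conditionally independent of $Y_i$ given $X_i$. The triples $(Y_i,X_i,\mathcal O_i)$, $i=0,\ldots,n$, are i.i.d. The sample is $\mathcal D_n=\{(Y_i,\mathcal O_i)\}_{i=1}^n$, and subject $0$ is to be predicted.

### 3.2. FPCA-based Quantile Prediction

Functional principal component analysis (FPCA) of the sample yields a mean estimate $\widehat\mu$, orthonormal eigenfunctions $\widehat\phi_j$ and scores $\widehat\xi_{ij}$ (Yao et al. 2005). The details of their construction are not needed below. Put

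$$\widehat X_{i,J}=\widehat\mu+\sum_{j\le J}\widehat\xi_{ij}\widehat\phi_j,\qquad \psi_\tau(x)=\tau-\mathbf 1\{x\le0\},\qquad \rho_\tau(x)=x\psi_\tau(x).$$

The check function $\rho_\tau$ is a primitive of $\psi_\tau$. Since $|\psi_\tau|\le1$, it is 1-Lipschitz.

Candidate model $J$ is fitted by minimizing $\sum_{i=1}^n\rho_\tau(Y_i-a-\sum_{j\le J}b_j\widehat\xi_{ij})$. This gives an intercept $\widehat a_J$, a slope $\widehat b_J=\sum_{j\le J}\widehat b_{j,J}\widehat\phi_j$, and the prediction

$$\widehat Q_{\tau,J}(X_i)=\widehat a_J+\int_{\mathcal T}\widehat b_J\,(\widehat X_{i,J}-\widehat\mu)\,dt.$$

## 4. Model Averaging for the FLQR Model

### 4.1. Weighted Prediction and Its Error

Let $\mathcal J$ be a nonrandom candidate set, whose size $q=|\mathcal J|$ may depend on $n$. Define

$$\mathcal W=\Big\{\mathbf w\in[0,1]^{\mathcal J}:\sum_{J}w_J=1\Big\},\qquad \widehat Q_\tau(X_i,\mathbf w)=\sum_{J}w_J\widehat Q_{\tau,J}(X_i).$$

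With $E\rho_\tau(\varepsilon_0)$ finite, the final prediction error and its excess version are

$$\mathrm{FPE}_n(\mathbf w)=E\big\{\rho_\tau\big(Y_0-\widehat Q_\tau(X_0,\mathbf w)\big)\,\big|\,\mathcal D_n\big\},\qquad \mathrm{EFPE}_n(\mathbf w)=\mathrm{FPE}_n(\mathbf w)-E\rho_\tau(\varepsilon_0).$$

We have $\rho_\tau(x-z)-\rho_\tau(x)=\int_0^z(\mathbf 1\{x\le s\}-\tau)\,ds$ (compare Knight 1998). Hence any integrable $z$ determined by $(\mathcal D_n,X_0,\mathcal O_0)$ satisfies

$$E\{\rho_\tau(\varepsilon_0-z)-\rho_\tau(\varepsilon_0)\mid\mathcal D_n,X_0,\mathcal O_0\}=\int_0^z\{F(s|X_0)-F(0|X_0)\}\,ds\ge0.\tag{4.1}$$

In particular, $\mathrm{EFPE}_n(\mathbf w)\ge0$.

### 4.2. Weight Choice Criterion

For $2\le K\le n$, let $M=\lfloor n/K\rfloor$ and assign observation $i\le KM$ to fold $k(i)=\lceil i/M\rceil$. A superscript $[-k]$ means that the intercept and slope are refitted without fold $k$. The selected weight vector $\widehat{\mathbf w}$ is any measurable minimizer over $\mathcal W$ of

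$$\mathrm{CV}_K(\mathbf w)=\frac1n\sum_{i=1}^{KM}\rho_\tau\big(Y_i-\widehat Q_\tau^{[-k(i)]}(X_i,\mathbf w)\big).$$

## 5. Asymptotic Results

### 5.1. Asymptotic Weight Choice Optimality

Section S1 lists the conditions of Xu et al. (2023), together with the conventions implicit in their proof. In those conditions, $c_n$ is the estimation rate of the candidate models, $g_n$ measures the effect of deleting a fold, and $\eta_n/n$ is the smallest excess error attainable by averaging the limiting models. Write

$$r_n=c_n+g_n+n^{-1/2}|\mathcal J|^{1/2}.$$

**Theorem 1.** *Under Conditions 1–3,*

$$\mathrm{EFPE}_n(\widehat{\mathbf w})-\inf_{\mathbf w\in\mathcal W}\mathrm{EFPE}_n(\mathbf w)=O_p(r_n).\tag{5.1}$$

*If Condition 4 also holds, then*

$$\frac{\mathrm{EFPE}_n(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}\mathrm{EFPE}_n(\mathbf w)}=1+O_p\big\{\eta_n^{-1}n\big(c_n+g_n+n^{-1/2}|\mathcal J|^{1/2}\big)\big\}=1+o_p(1).\tag{5.2}$$

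Statement (5.2) is Theorem 1 of Xu et al. (2023). Both $K$ and $|\mathcal J|$ may diverge, $K$ need not divide $n$, and the errors need not have a density.

By (4.1), $\inf_{\mathbf w}\mathrm{FPE}_n(\mathbf w)\ge E\rho_\tau(\varepsilon_0)>0$. Dividing (5.1) by this infimum gives their corollary.

**Corollary 1.** *Under Conditions 1–3, if $|\mathcal J|/n\to0$, then*

$$\frac{\mathrm{FPE}_n(\widehat{\mathbf w})}{\inf_{\mathbf w\in\mathcal W}\mathrm{FPE}_n(\mathbf w)}=1+O_p(r_n)=1+o_p(1).$$

### 5.2. Estimation Consistency

Let $\widehat a_{\mathbf w}=\sum_Jw_J\widehat a_J$ and $\widehat b_{\mathbf w}=\sum_Jw_J\widehat b_J$. Their joint error is

$$D_n(\mathbf w)=\Big\{(\widehat a_{\mathbf w}-a)^2+\int_{\mathcal T}(\widehat b_{\mathbf w}-b)^2\,dt\Big\}^{1/2}.$$

Model $J^*$ is true if $b$ lies in the span of the first $J^*$ population eigenfunctions. For such a model, Xu et al. (2023) assume that, for some $d_n\to0$,

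$$\widehat a_{J^*}-a=O_p(d_n),\qquad \int_{\mathcal T}(\widehat b_{J^*}-b)^2\,dt=O_p(d_n^2).\tag{5.3}$$

Their second theorem is the following.

**Theorem 2.** *Let $\mathcal J$ contain a true model $J^*$ satisfying (5.3). Under Conditions 1–3 and 5–7, if $|\mathcal J|/n\to0$, then $D_n(\widehat{\mathbf w})^2=O_p(d_n^2+r_n)$.*

## 6. Conclusion

The asymptotic optimality of cross-validated functional quantile averaging, including its rate, follows from Hölder's inequality and one moment calculation. The consistency theorem needs no further probabilistic tool.

Our deviation bound uses independence only at a fixed weight vector, and only among $2q$ observations at a time. A comparable moment bound for dependent observations would therefore give the same uniform estimate. Verifying such a bound, and the remaining conditions, for financial time series is a natural next question.

# Supplementary Material

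## S1. Conditions for Theorems 1 and 2

The numbering agrees with Xu et al. (2023). A bound holds "uniformly" when the supremum has the stated order.

**Condition 1.** There are limits $a_J^*$, $b_J^*$, $X_{i,J}^*$ and a sequence $c_n\to0$ such that each of

$$\widehat a_J-a_J^*,\quad \widehat b_J(t)-b_J^*(t),\quad \widehat\mu(t)-\mu(t),\quad \widehat X_{i,J}(t)-X_{i,J}^*(t),\quad E\big\{|\widehat X_{0,J}(t)-X_{0,J}^*(t)|\,\big|\,\mathcal D_n\big\}$$

is $O_p(c_n)$, uniformly in $t\in\mathcal T$, $J\in\mathcal J$ and $1\le i\le n$.

Define

$$Q_{\tau,J}^*(X_i)=a_J^*+\int_{\mathcal T}b_J^*\,(X_{i,J}^*-\mu)\,dt,\qquad \mathbf Z_i=\big(Q_{\tau,J}^*(X_i)-Q_\tau(X_i)\big)_{J\in\mathcal J}.$$

The weights sum to one, so the averaged limiting model has residual $\varepsilon_i-\mathbf w^\top\mathbf Z_i$. Its excess error and the quantity $\eta_n$ are

$$\mathrm{EFPE}_n^*(\mathbf w)=E\{\rho_\tau(\varepsilon_0-\mathbf w^\top\mathbf Z_0)-\rho_\tau(\varepsilon_0)\},\qquad \eta_n=n\inf_{\mathbf w\in\mathcal W}\mathrm{EFPE}_n^*(\mathbf w).$$

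**Condition 2.** For some constant $\varrho$, $\|\mathbf Z_i\|_\infty\le\varrho$ a.s. for $0\le i\le n$.

**Condition 3.** For some $g_n\to0$,

$$\Gamma_n:=\max_{1\le i\le KM}\sup_{\mathbf w\in\mathcal W}\big|\widehat Q_\tau(X_i,\mathbf w)-\widehat Q_\tau^{[-k(i)]}(X_i,\mathbf w)\big|=O_p(g_n).$$

**Condition 4.** $\eta_n>0$ and $\eta_n^{-1}nr_n\to0$.

The original proof uses two conventions about Condition 1 without stating them, and we adopt both.

- The limits $a_J^*$ and $b_J^*$ are nonrandom, and $X_{i,J}^*$ is the same measurable function of $(X_i,\mathcal O_i)$ for every $i$. Thus, for each $n$, the pairs $(\varepsilon_i,\mathbf Z_i)$ are i.i.d., and pair $0$ is independent of $\mathcal D_n$.
- The limits have bounded size. It suffices that $\int|b_J^*|=O(1)$, $\int|X_{i,J}^*-\mu|=O_p(1)$ and $E\int|X_{0,J}^*-\mu|=O(1)$, uniformly in $i$ and $J$.

The second convention serves only to pass from parameters to predictions. Bounding each term of

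$$\widehat Q_{\tau,J}(X_i)-Q_{\tau,J}^*(X_i)=\widehat a_J-a_J^*+\int_{\mathcal T}(\widehat b_J-b_J^*)(X_{i,J}^*-\mu)\,dt+\int_{\mathcal T}\widehat b_J\,(\widehat X_{i,J}-X_{i,J}^*-\widehat\mu+\mu)\,dt$$

by Condition 1 gives

$$\begin{aligned}
A_n&:=\max_{J}E\big\{|\widehat Q_{\tau,J}(X_0)-Q_{\tau,J}^*(X_0)|\,\big|\,\mathcal D_n\big\}=O_p(c_n),\\
B_n&:=\max_{J}\max_{1\le i\le n}|\widehat Q_{\tau,J}(X_i)-Q_{\tau,J}^*(X_i)|=O_p(c_n).
\end{aligned}\tag{S1.1}$$

Xu et al. (2023) draw exactly these two bounds from Condition 1 when proving their (S3.1) and (S3.5). We use the rates in Condition 1 only through (S1.1), so any other size convention that justifies their step serves equally well here.

The remaining conditions concern Theorem 2 alone. Let $\widehat X_i=\widehat\mu+\sum_{j\ge1}\widehat\xi_{ij}\widehat\phi_j$ and

$$V_i(\mathbf w)=\widehat a_{\mathbf w}-a+\int_{\mathcal T}(\widehat b_{\mathbf w}-b)(\widehat X_i-\widehat\mu)\,dt.$$

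**Condition 5.** The conditional error density satisfies $0<\underline C\le f(s|X_i)\le\bar C<\infty$ for $|s|\le\varrho$.

**Condition 6.** $\widehat X_i(t)$ and $\widehat\mu(t)$ are bounded in probability, uniformly in $t$ and $1\le i\le n$.

**Condition 7.** There are constants $\lambda_{\min},\theta>0$ such that, with probability tending to one, every $\mathbf w\in\mathcal W$ satisfies $V_i(\mathbf w)^2\ge\lambda_{\min}D_n(\mathbf w)^2$ for at least $\theta n$ indices $i\in\{1,\ldots,n\}$.

Xu et al. (2023) state Condition 7 for "almost all" $i$ and use it in the form above. As in their paper, the limits in Condition 1 for a true model are the true values, so that $Q_{\tau,J^*}^*(X_i)=Q_\tau(X_i)$.

## S2. Proofs of Theorems 1 and 2

### S2.1. Technical Lemma

**Lemma 1.** *Let $(\varepsilon_i,\mathbf Z_i)$, $i=1,\ldots,m$, be any independent random elements of $\mathbb R\times\mathbb R^q$ with $\|\mathbf Z_i\|_\infty\le\varrho$, and let $\tau\in(0,1)$. Put*

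$$\ell_i(\mathbf w)=\rho_\tau(\varepsilon_i-\mathbf w^\top\mathbf Z_i)-\rho_\tau(\varepsilon_i),\qquad S_m(\mathbf w)=\frac1m\sum_{i=1}^m\{\ell_i(\mathbf w)-E\ell_i(\mathbf w)\}.$$

*Then $\Omega_m:=\max_{\mathcal W}S_m-\min_{\mathcal W}S_m$ satisfies $E\Omega_m\le40\varrho\,(q/m)^{1/2}$.*

*Proof of Lemma 1.* The case $q=1$ is trivial. For $q\ge2$, let $\nu$ be the uniform probability measure on the $(q-1)$-dimensional simplex $\mathcal W$. Define

$$\boldsymbol\gamma_i(\mathbf v)=-\psi_\tau(\varepsilon_i-\mathbf v^\top\mathbf Z_i)\mathbf Z_i,\qquad \mathbf h=\frac1m\sum_{i=1}^m(\boldsymbol\gamma_i-E\boldsymbol\gamma_i),\qquad \Lambda=\Big(\int_{\mathcal W}\|\mathbf h\|_\infty^{2q}\,d\nu\Big)^{1/(2q)}.$$

We first show that $\Omega_m\le8\Lambda$ for every sample. Since $\rho_\tau$ is a primitive of the bounded function $\psi_\tau$, Fubini's theorem gives, for all $\mathbf u,\mathbf w\in\mathcal W$,

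$$S_m(\mathbf u)-S_m(\mathbf w)=\int_0^1(\mathbf u-\mathbf w)^\top\mathbf h\big((1-s)\mathbf w+s\mathbf u\big)\,ds.\tag{S2.1}$$

For $0<s\le1$, the map $\mathbf u\mapsto(1-s)\mathbf w+s\mathbf u$ sends $\mathcal W$ into itself and multiplies volume by $s^{q-1}$. By Hölder's inequality and this change of variables,

$$\int_{\mathcal W}\big\|\mathbf h\big((1-s)\mathbf w+s\mathbf u\big)\big\|_\infty\,d\nu(\mathbf u)\le\big(s^{-(q-1)}\Lambda^{2q}\big)^{1/(2q)}\le s^{-1/2}\Lambda.$$

Averaging (S2.1) over $\mathbf u$ and using $\|\mathbf u-\mathbf w\|_1\le2$, we obtain

$$\Big|S_m(\mathbf w)-\int_{\mathcal W}S_m\,d\nu\Big|\le2\Lambda\int_0^1s^{-1/2}\,ds=4\Lambda$$

for every $\mathbf w$. Hence $\Omega_m\le8\Lambda$.

It remains to bound $E\Lambda$. At a fixed $\mathbf v$, each coordinate $h_J(\mathbf v)$ is the mean of $m$ independent centered variables bounded by $2\varrho$. Expand its $2q$th power. A product has expectation zero if some index occurs exactly once, so each surviving product involves at most $q$ distinct indices. For $q\le m$, there are at most $\binom mq q^{2q}\le(emq)^q$ such products: choose a set of $q$ indices, and then fill the $2q$ positions from it. Therefore

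$$E\,h_J(\mathbf v)^{2q}\le(2\varrho/m)^{2q}(emq)^q=(4e\varrho^2q/m)^q.$$

For $q>m$ the same bound follows from $|h_J|\le2\varrho$. Summing over the $q\le2^q$ coordinates and integrating over $\mathbf v$ gives $E\Lambda^{2q}\le(8e\varrho^2q/m)^q$. Since $8e<25$, Hölder's inequality yields $E\Lambda\le5\varrho(q/m)^{1/2}$. ∎

### S2.2. Proof of Theorem 1

Take $m=KM$, and note that $n<K(M+1)\le2m$. By Condition 2, Lemma 1 and Markov's inequality, $\Omega_m=O_p\{(q/n)^{1/2}\}$.

The vector $\widehat{\mathbf w}$ minimizes

$$L(\mathbf w)=\frac nm\mathrm{CV}_K(\mathbf w)-\frac1m\sum_{i=1}^m\rho_\tau(\varepsilon_i).$$

Replacing the predictions by their limits turns $\mathrm{EFPE}_n$ into $\mathrm{EFPE}_n^*$, and turns $L$ into $m^{-1}\sum_{i=1}^m\ell_i=\mathrm{EFPE}_n^*+S_m$. Because $\rho_\tau$ is 1-Lipschitz, throughout $\mathcal W$ we have

$$|\mathrm{EFPE}_n-\mathrm{EFPE}_n^*|\le A_n,\qquad |L-\mathrm{EFPE}_n^*-S_m|\le B_n+\Gamma_n.\tag{S2.2}$$

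Thus $\mathrm{EFPE}_n$ is within $A_n+B_n+\Gamma_n$ of $L-S_m$. Since $L(\widehat{\mathbf w})\le L(\mathbf w)$ for all $\mathbf w$,

$$0\le\mathrm{EFPE}_n(\widehat{\mathbf w})-\inf_{\mathcal W}\mathrm{EFPE}_n\le\Omega_m+2(A_n+B_n+\Gamma_n)=O_p(r_n),$$

by (S1.1) and Condition 3. This proves (5.1).

Under Condition 4, $A_n=o_p(\eta_n/n)$. By (S2.2), with probability tending to one,

$$\inf_{\mathcal W}\mathrm{EFPE}_n\ge\eta_n/n-A_n\ge\eta_n/(2n).$$

Dividing (5.1) by this infimum proves (5.2). ∎

### S2.3. Proof of Theorem 2

Let $\mathbf w^\circ$ put all its weight on $J^*$. Then $\mathbf w^{\circ\top}\mathbf Z_i=0$ and $\mathrm{EFPE}_n^*(\mathbf w^\circ)=0$. It follows from (5.1) and (S2.2) that $\mathrm{EFPE}_n^*(\widehat{\mathbf w})=O_p(r_n)$.

By (4.1) and Conditions 2 and 5, every $\mathbf w\in\mathcal W$ satisfies

$$\mathrm{EFPE}_n^*(\mathbf w)\ge\tfrac12\underline C\,E(\mathbf w^\top\mathbf Z_0)^2\ge\tfrac12\underline C\,\big(E|\mathbf w^\top\mathbf Z_0|\big)^2.$$

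Apply Lemma 1 again, now with $m=n$, quantile level $1/2$, and the pairs $(0,\mathbf Z_i)$. In this application $\ell_i(\mathbf w)=|\mathbf w^\top\mathbf Z_i|/2$ and $S_n(\mathbf w^\circ)=0$, so $|S_n|\le\Omega_n$ on $\mathcal W$. Since $r_n\to0$,

$$\frac1n\sum_{i=1}^n|\widehat{\mathbf w}^\top\mathbf Z_i|\le\big\{2\,\mathrm{EFPE}_n^*(\widehat{\mathbf w})/\underline C\big\}^{1/2}+2\Omega_n=O_p(r_n^{1/2}).\tag{S2.3}$$

Orthonormality of the $\widehat\phi_j$ gives $\int_{\mathcal T}\widehat b_J(\widehat X_i-\widehat X_{i,J})\,dt=0$. Hence

$$V_i(\widehat{\mathbf w})-V_i(\mathbf w^\circ)=\widehat Q_\tau(X_i,\widehat{\mathbf w})-\widehat Q_{\tau,J^*}(X_i),$$

and the right side is within $2B_n$ of $\widehat{\mathbf w}^\top\mathbf Z_i$. Also $\max_i|V_i(\mathbf w^\circ)|=O_p(d_n)$, by (5.3), Condition 6 and the Cauchy–Schwarz inequality. Condition 7 and (S2.3) now show that, with probability tending to one,

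$$\theta\lambda_{\min}^{1/2}D_n(\widehat{\mathbf w})\le\frac1n\sum_{i=1}^n|V_i(\widehat{\mathbf w})|=O_p\big(r_n^{1/2}+c_n+d_n\big).$$

Squaring gives $D_n(\widehat{\mathbf w})^2=O_p(d_n^2+r_n)$. ∎
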